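# Approximation thresholds for repairing non-monotone data sets by changing attribute values and class labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ordinal data set can be made monotone at minimum cost in polynomial time, as long as only its class labels are changed. This paper treats repairs that may change $k$ columns, chosen among the label and the real-valued attributes. Every cell has its own loss, which does not decrease as the new value moves away from the observed one. We give an algorithm, based on one minimum cut, whose total loss is at most $k$ times the optimum. Assuming the Unique Games Conjecture and P $\neq$ NP, no polynomial algorithm has a smaller ratio once the data set has four further columns that must stay unchanged. More generally, if the losses of an instance are combined by a normalized monotone norm $N$, the same algorithm has ratio $N(1,\dots,1)$, and this is optimal under the same conditions. For minimum total $\ell_p$-displacement, with all $d$ attributes free to change, the best ratio is $\Theta(d^{1/p})$ under the same complexity assumptions.

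## 1 Introduction

In many classification tasks, an object that scores at least as well as another on every attribute should not be put in a lower class. Observed data seldom obey this rule exactly, so they are often repaired before a monotone model is built. The usual repair blames every violation on the class labels. But an income or a test score can be recorded wrongly just as well as a rating. It is therefore natural to let attribute values change too, at a price that reflects how plausible each change is.

Repair by relabeling is well understood. Daniels and Velikova [4] gave a greedy method. Rademaker et al. [17] minimized the number of new labels by a flow computation, Feelders [7] treated convex losses, and Stout [18] gave faster algorithms and secondary objectives. Pijls and Potharst [16] showed how to work within the violation graph alone: a maximum antichain keeps its labels, and each other instance gets a label between two borders. They closed by asking how to repair a data set by changing attribute values, or attribute values and labels together. That question is the subject of this paper.

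Changes to arbitrary cells have been studied for databases, under other constraints. Bohannon et al. [2] introduced a weighted cost model and gave heuristics. Hardness results and approximation algorithms are known for certain denial constraints [1], for functional dependencies [12] and for coincidence constraints [9]. As far as we know, this literature does not determine the best approximation ratio for the monotonicity constraint. Tupelly et al. [19] test whether interval measurements of one attribute and one response admit a monotone function.

We assume that an attribute that may be changed is real-valued. Each cell has a loss that does not decrease away from the observed value. The losses of an instance are combined by a monotone norm $N$, normalized so that the unit coordinate vectors have norm 1. Put $\rho(N)=N(1,\dots,1)$. The results are the following.

1. The Cover algorithm finds, in polynomial time, a repair whose cost is at most $\rho(N)$ times the optimum, for all $N$ simultaneously (Theorem 2).
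2. This ratio is the best possible for every $N$ and every choice of editable columns that leaves at least four columns frozen: any smaller ratio is Unique-Games-hard (Theorem 4). This is the main result. For the sum of the losses over $k$ columns the threshold is exactly $k$. Thus relabeling is solvable exactly, while freeing one attribute in addition to the label raises the threshold to 2.
3. Suppose that the labels are fixed, all $d\geq5$ attributes are free, and the loss is simply the distance moved. Then the threshold lies between $\frac14(1-\frac4d)\rho(N)$ and $\rho(N)$ (Theorem 5). The lower bound is again Unique-Games-hardness and holds for two classes. The upper bound allows an arbitrarily small additive error.

A proof of Khot's Unique Games Conjecture [10] appeared in a 2026 preprint [14]. With that theorem, all our hardness statements are NP-hardness statements.

The lower bounds follow the pattern of Kumar et al. [13], in which a gap between fractional and integral solutions is turned into hardness. Elbassioni et al. [6] recently used this pattern for geometric stabbing. Two obstacles are particular to our problem. First, a violation graph cannot be chosen freely, since it is determined by dominance in a fixed number of columns. We show that four columns can imitate any bipartite constraint graph (Lemma 3). Second, all pairs of instances share the same ordered scales, and a repair can exploit this. We construct losses for which it gains almost nothing by doing so (Lemma 5).

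Section 2 contains the definitions. Sections 3 and 4 present the algorithms. Section 5 turns finite gadgets into hard data sets, and Sections 6 and 7 supply the gadgets. Section 8 discusses running times and Section 9 concludes.

## 2 Data sets, losses and repairs

A data set $S$ has $n$ instances. An instance $x$ has real attribute values $x_1,\dots,x_d$ and an integer label $f(x)$. We store $x_0=-f(x)$ in column 0 and regard $x$ as a point of $\mathbb Z\times\mathbb R^d$. Different instances may occupy the same point. The relation $\leq$ between points is taken componentwise over all $d+1$ columns.

**Definition 1** *We write $x\prec y$ if $x_0<y_0$ and $x_i\leq y_i$ for $i=1,\dots,d$. Two instances with $x\prec y$ form a violation pair. A data set without violation pairs is monotone.*

The violation graph $G=(V,E)$ has the violation pairs as arcs, and the instances occurring in them as vertices. The relation $\prec$ is irreflexive and transitive, and

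$$a\leq x\prec y\leq b \quad\Rightarrow\quad a\prec b. \tag{1}$$

A set $K\subseteq\{0,\dots,d\}$ of $k\geq1$ columns is *editable*. The other columns are *frozen*.

**Definition 2** *The loss of a cell $(x,i)$, $i\in K$, is given by a finite list of bounded closed intervals $\{x_i\}=I_0\subseteq I_1\subseteq I_2\subseteq\cdots$ with prices $0=r_0<r_1\leq r_2\leq\cdots$. The loss $L_{x,i}(t)$ of a new value $t$ is the price of the first interval containing $t$. It is infinite if there is no such interval.*

All input numbers are rational, and the end points in column 0 are integers. This notion of loss uses only the order of a scale, as is appropriate for ordinal data.

Throughout, $N$ is a norm on $\mathbb R^K$ that is *monotone*: $N(a)\leq N(b)$ whenever $|a_i|\leq|b_i|$ for all $i$. It is *normalized* by $N(e_i)=1$, since column weights can be put into the losses. With $\rho(N)=N(1,\dots,1)\leq k$ we have

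$$\max_i|a_i|\ \leq\ N(a)\ \leq\ \rho(N)\max_i|a_i|. \tag{2}$$

**Definition 3** *A repair assigns to each instance $x$ a point $x'\in\mathbb Z\times\mathbb R^d$, equal to $x$ in the frozen columns, such that the new data set is monotone. Its cost is*
$$\sum_{x\in S}N\big((L_{x,i}(x'_i))_{i\in K}\big).$$
*The infimum of the costs of all repairs is denoted by* OPT.

For the $\ell_1$-norm the cost is the sum of all losses, and $\rho=k$. For the $\ell_p$-norm, $\rho=k^{1/p}$.

## 3 The Box algorithm

Suppose that every instance $x$ has been given a box $[x^-,x^+]$ of permitted points, where $x^-\leq x^+$. We call the boxes *compatible* if there are no instances $x,y$ with $x^+\prec y^-$. Algorithm 1 shrinks compatible boxes to points, one at a time. It extends the naive algorithm of [16] from labels to whole instances, with the sets $D$ and $U$ in the role of the two borders.

**Algorithm 1** The Box algorithm

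```
 1: for all x ∈ S do
 2:    D = {t | t ≺ z⁻ for some instance z ≠ x};
 3:    U = {t | y⁺ ≺ t for some instance y ≠ x};
 4:    c = x⁺, with column 0 replaced by that of x⁻;
 5:    if c ∉ D then
 6:       choose x' on the segment from x⁻ to c, outside D ∪ U;
 7:    else
 8:       x' = the first of c + e₀, c + 2e₀, ..., x⁺ outside D;
 9:    end if
10:    x⁻ = x';  x⁺ = x';
11: end for
```

**Theorem 1** *Points $x'\in[x^-,x^+]$ forming a monotone data set exist if and only if the boxes are compatible. In that case Algorithm 1 finds them.*

**Proof** If $x^+\prec y^-$, then $x'\prec y'$ for every choice, by (1).

For the converse we show that compatibility is an invariant of the loop. It implies $x^+\notin D$ and $x^-\notin U$. It also implies that $D$ and $U$ are disjoint, because $y^+\prec t\prec z^-$ would give $y^+\prec z^-$.

a) Let $c\notin D$. Column 0 is constant on the segment from $x^-$ to $c$, so $D$ and $U$ meet the segment in disjoint closed sets. Neither set is the whole segment. As the segment is connected, it has a point outside both.

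b) Let $c\in D$. The point in line 8 exists because $x^+\notin D$. Its predecessor satisfies $x'-e_0\prec z^-$ for some $z$. If $y^+\prec x'$ for some $y$, then $y^+\leq x'-e_0$, since column 0 is integral. This would give $y^+\prec z^-$. Hence $x'\notin U$.

In both cases $x'\notin D\cup U$, so line 10 preserves compatibility. At the end all boxes are points, and for points compatibility is monotonicity. □

Case a) uses values between observed ones, and this cannot be avoided. Three instances with three different frozen labels and one attribute in $[0,1]$ have compatible boxes, but cannot be placed using only the values 0 and 1. For two frozen classes the issue does not arise. One of $D$ and $U$ then misses the segment, so $x'$ can be taken to be $x^-$ or $x^+$.

Theorem 1 already settles the case in which changes of unlimited size are merely counted.

**Corollary 1** *If editable cells may take any value, the least number of cells that must be changed is $|V|-|A|$, where $A$ is a maximum antichain of $G$. This holds for every non-empty $K$.*

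**Proof** The unchanged instances of $V$ form an antichain, which gives the lower bound. For the upper bound take $i\in K$ and an integer $\Lambda$ exceeding every $|x_i|$. Give the instances of $V\setminus A$ the interval $[-\Lambda,\Lambda]$ in column $i$, and fix all other cells. These boxes are compatible. □

## 4 The Cover algorithm

The *levels* of an instance $x$ are the distinct prices $0=r_{x,0}<r_{x,1}<\cdots$ that occur in its cells. For a level $r$, the points that $x$ can reach with all losses at most $r$ form a box $[x^-(r),x^+(r)]$.

A *plan* gives every instance an upward level $a_x$ and a downward level $b_x$. It is *feasible* if the boxes $[x^-(b_x),x^+(a_x)]$ are compatible. Its *weight* is $\sum_x(a_x+b_x)$. By (1), $x^+(a_x)\prec y^-(b_y)$ implies $x\prec y$. So feasibility is a condition on the arcs of $G$ only, and instances outside $V$ can be given level 0.

**Lemma 1** *For every repair of finite cost there is a feasible plan of weight at most $\sum_x\max_iL_{x,i}(x'_i)$.*

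**Proof** Start with $a_x=b_x=\max_iL_{x,i}(x'_i)$. This plan is feasible, because its boxes contain the repair. Now take the instances in turn. We claim that one of $a_x$, $b_x$ can be lowered to 0 without destroying feasibility. Otherwise there are $z$ and $y$ with $x\prec z^-(b_z)$ and $y^+(a_y)\prec x$. Then $y^+(a_y)\prec z^-(b_z)$, so the current plan was not feasible. □

To find a lightest feasible plan we use a bipartite graph $G'$. Splitting each variable in two in order to obtain a cut problem is a familiar device; see [8]. For each $x\in V$ and each level $r_{x,j}$, the graph has nodes $(x,j)^+$ and $(x,j)^-$. Both have weight $r_{x,j+1}-r_{x,j}$, or infinite weight if $r_{x,j}$ is the last level. We join $(x,j)^+$ to $(y,j')^-$ if $x^+(r_{x,j})\prec y^-(r_{y,j'})$.

**Algorithm 2** The Cover algorithm

```
1: find a vertex cover of G' of minimum weight;
2: if this weight is infinite, stop;      // no repair has finite cost
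3: for all x ∈ V do
4:    a_x = the level of the first node (x,j)⁺ outside the cover;
5:    b_x = the level of the first node (x,j)⁻ outside the cover;
6: end for
7: a_x = b_x = 0 for all x ∉ V;
8: apply Algorithm 1 to the boxes [x⁻(b_x), x⁺(a_x)];
```

**Theorem 2** *If* OPT *is finite, Algorithm 2 returns a repair of cost at most $\rho(N)\cdot\mathrm{OPT}$, for every normalized monotone norm $N$. In particular, it is optimal for the maximum norm.*

**Proof** Associate with a plan the set of nodes $(x,j)^+$ with $r_{x,j}<a_x$ and $(x,j)^-$ with $r_{x,j}<b_x$. This set has the weight of the plan, and it is a vertex cover exactly when the plan is feasible. The neighborhood of $(x,j)^\pm$ shrinks as $j$ grows, and all weights are positive. So a minimum cover of finite weight that omits a node also omits the later nodes of that instance on that side. It is therefore the set associated with a plan.

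Hence the algorithm finds a lightest feasible plan. By Lemma 1 and (2), its weight is at most OPT. Line 8 gives a repair in which all losses of $x$ are at most $\max(a_x,b_x)$. By (2), the cost is at most $\rho(N)$ times the weight of the plan. □

For example, the number of changed *instances* can be minimized exactly, even when each cell must stay within a tolerance interval of its own.

## 5 From gadgets to hard data sets

A unique game consists of a biregular bipartite graph on $\mathcal A\cup\mathcal B$ and a permutation $\pi_{ab}$ of $\{1,\dots,R\}$ for each edge $ab$. A labeling $\ell$ satisfies the edge if $\pi_{ab}(\ell(b))=\ell(a)$. By Khot and Regev [11], the Unique Games Conjecture is equivalent to the following statement. For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish these two cases.

- YES: some labeling satisfies all edges at all vertices of a set $\mathcal B'\subseteq\mathcal B$ with $|\mathcal B'|\geq(1-\zeta)|\mathcal B|$.
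- NO: no labeling satisfies more than a fraction $\zeta$ of the edges.

We say that *ratio $r$ is UG-hard* if this problem reduces in polynomial time to distinguishing $\mathrm{OPT}\leq t$ from $\mathrm{OPT}>rt$, for a given data set and number $t>0$. Here $d$, $K$, $N$ and $r$ are fixed.

**Definition 4** *A gadget consists of disjoint finite sets $P,Q$ of rows and a set $\Gamma\subseteq P\times Q$ of edges. Each row $v$ has a position in $\mathbb Z^K$ and a cost function $c_v:\mathbb R^K\to[0,\infty]$ that vanishes at that position. The gadget has upper value $J>0$ and lower value $I>0$ if the following two conditions hold.*

*(U) There are a finite set $\Sigma$ of at least two symbols and points $v^s\in\mathbb Z^K$ of finite cost, for $s\in\Sigma\cup\{*\}$, with*
$$\frac1{|\Sigma|}\sum_{s\in\Sigma}\ \sum_{v\in P\cup Q}c_v(v^s)\leq J.$$
*For each edge $e=(p,q)$ there are sets $F_e,F'_e\subseteq\Sigma$ with $|F_e|+|F'_e|<|\Sigma|$, such that $p^s$ exceeds $q^{s'}$ in some column whenever $(s,s')\notin F_e\times F'_e$.*

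*(L) There are a finite set $O$ of records with prices $\varphi:O\to[0,\infty)$, and maps $\mathrm{rec}_v$ from the points of finite cost to $O$, with $\varphi(\mathrm{rec}_v(t))\leq c_v(t)$. Every map $o:P\cup Q\to O$ that blocks no edge has $\sum_v\varphi(o(v))\geq I$. Here $o$ blocks $(p,q)$ if $\mathrm{rec}_p(t)=o(p)$ and $\mathrm{rec}_q(t')=o(q)$ imply $t_i<t'_i$ for all $i\in K$.*

Condition (U) describes a cheap fractional repair. Condition (L) says that real repairs are expensive. We will show that every ratio below $I/J$ is UG-hard.

The first step is a standard long code reduction. Give $\Sigma^R$ the uniform measure, and let $\mathrm{Inf}_j^{\leq\kappa}(g)$ be the usual degree-$\kappa$ influence of coordinate $j$ on $g:\Sigma^R\to[0,1]$. It is convex in $g$ and at most 1, and its sum over $j$ is at most $\kappa$. We use the following consequence of Theorem 3.1 of Dinur, Mossel and Regev [5].

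**Fact** *Let $M$ be a symmetric stochastic matrix on $\Sigma$ that is irreducible and aperiodic, and let $\mu>0$. There are $\kappa,\tau,\gamma_0>0$, independent of $R$, such that every $g:\Sigma^R\to[0,1]$ with mean at least $\mu$ and with all $\mathrm{Inf}_j^{\leq\kappa}(g)<\tau$ satisfies $\mathbb E[g\cdot M^{\otimes R}g]\geq\gamma_0$.*

**Lemma 2** *Fix sets $F_e,F'_e\subseteq\Sigma$ as in (U), and $\delta>0$. There is a $\gamma>0$ such that the following holds for all sufficiently small $\zeta$ and fixed $R$. From a unique game one can construct in polynomial time sets $\Omega,W$ and maps $s_e:\Omega\times W\to\Omega$, $e\in\Gamma$, with these properties.*

*a) In the YES case there is a map $\sigma:\Omega\to\Sigma\cup\{*\}$ such that $(\sigma(\omega),\sigma(s_e(\omega,j)))\notin F_e\times F'_e$ for all $e,\omega,j$. It takes each value in $\Sigma$ on at most a fraction $1/|\Sigma|$ of $\Omega$, and the value $*$ on at most a fraction $\zeta$.*

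*b) In the NO case, for each $e$ and each $X\subseteq\Omega$ with $|X|\geq\delta|\Omega|$, at least a fraction $\gamma$ of the pairs $(\omega,j)$ have both $\omega\in X$ and $s_e(\omega,j)\in X$.*

**Proof** Fix $e$. More than $|F_e\cap F'_e|$ symbols lie outside $F_e\cup F'_e$. Choose one of them, $s_0$. Choose an involution $\iota$ of $\Sigma\setminus\{s_0\}$ that exchanges the symbols of $F_e\cap F'_e$ with symbols outside $F_e\cup F'_e$ and fixes all others. Put
$$M_e(s_0,s)=M_e(s,s_0)=1/|\Sigma|\quad(s\in\Sigma),\qquad M_e(s,\iota(s))=1-1/|\Sigma|\quad(s\neq s_0),$$
and let the remaining entries be zero. This matrix is symmetric, stochastic, irreducible and aperiodic, and it vanishes on $F_e\times F'_e$.

Let $\Omega=\mathcal B\times\Sigma^R$. A random step of type $e$ from a point with first component $b$ is made as follows. Choose a neighbor $a$ of $b$, and write the point as $(b,x\circ\pi_{ab})$. Choose a neighbor $b'$ of $a$. Obtain $y$ by applying $M_e$ independently to the coordinates of $x$, and go to $(b',y\circ\pi_{ab'})$. The graph is biregular and the entries of $M_e$ are multiples of $1/|\Sigma|$. So the random choices can be indexed uniformly by one set $W$ of polynomial size. This defines $s_e$.

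a) Put $\sigma(b,x)=x_{\ell(b)}$ for $b\in\mathcal B'$, and $\sigma(b,x)=*$ otherwise. If neither end of a step has the value $*$, the two values are $x_{\ell(a)}$ and $y_{\ell(a)}$. This pair is in the support of $M_e$.

b) Take $\kappa,\tau,\gamma_0$ from the Fact for $\mu=\delta/2$, valid for all $M_e$. Let $\chi_b(x)$ indicate whether $(b,x)\in X$, and let $g_a(x)$ be the mean of $\chi_b(x\circ\pi_{ab})$ over the neighbors $b$ of $a$. The fraction to be bounded is the mean over $a$ of $\mathbb E[g_a\cdot M_e^{\otimes R}g_a]$. At least a fraction $\delta/2$ of the $g_a$ have mean at least $\delta/2$.

Suppose that at least a fraction $\delta/4$ of the $g_a$ have a coordinate of influence at least $\tau$. Give each such $a$ that coordinate as its label $\ell(a)$. By convexity, for at least a fraction $\tau/2$ of its neighbors $b$, the coordinate $\pi_{ab}^{-1}(\ell(a))$ has influence at least $\tau/2$ on $\chi_b$. Each $\chi_b$ has at most $2\kappa/\tau$ such coordinates; label $b$ with a random one, if there are any. In expectation this satisfies a fraction at least $\delta\tau^2/(16\kappa)$ of the edges. For smaller $\zeta$ this is impossible.

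Hence the Fact applies to at least a fraction $\delta/4$ of the $g_a$, and $\gamma=\delta\gamma_0/4$ will do. □

The graph obtained from Lemma 2 need not be a dominance relation in a small number of columns. The next lemma replaces it by one that is. Rectangles of equal area defined by digits, and arguments that pass through many scales, are known from [3, 15]. We combine them with additive secret sharing: the name of a neighbor is split between the two axes and can be read at one scale only.

**Lemma 3** *Fix an integer $T\geq1$. Let $\mathcal P,\mathcal Q$ be disjoint finite sets, and let $g:\mathcal P\times\mathcal W\to\mathcal Q\cup\{0\}$ be a map, where $\mathcal W$ is finite and 0 is a dummy element. In polynomial time one can create the same number $C$ of copies of each element of $\mathcal P\cup\mathcal Q$ and place them in $\mathbb Z^4$, with the following properties.*

*a) No two copies agree in any coordinate. If a copy of $v$ lies below a copy of $u$ in all four coordinates, then $v\in\mathcal P$ and $u=g(v,j)$ for some $j$.*

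*b) For every map $o$ from the copies to a finite set $O$, there is a random map $\tilde o:\mathcal P\cup\mathcal Q\to O$ such that each $\tilde o(v)$ is distributed as the value of $o$ on a uniformly random copy of $v$. Moreover, for each $v\in\mathcal P$ and uniformly random $j\in\mathcal W$, the pair $(v,j)$ is witnessed with probability at least $1-6\sqrt{|O|/T}$.*

*Here $(v,j)$ is witnessed if $u=g(v,j)$ is 0, or if some copy of $v$ with value $\tilde o(v)$ lies below some copy of $u$ with value $\tilde o(u)$.*

**Proof of a)** Identify $\mathcal Q\cup\{0\}$ with the cyclic group $\mathbb Z_\mu$, where $\mu=|\mathcal Q|+1$. A copy of an element is specified by an index $l\in\{1,\dots,T\}$ and by $T$ triples $(r_t,j_t,c_t)\in\mathbb Z_\mu\times\mathcal W\times\{0,1\}$. Thus $C=T(2\mu|\mathcal W|)^T$.

A copy of $v\in\mathcal P$ ignores its index. For $t=1,\dots,T$ it has digits
$$X_t=\begin{cases}r_t&\text{if }c_t=1,\\ \bot&\text{if }c_t=0,\end{cases}\qquad\qquad Y_t=g(v,j_t)-r_t .$$
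Read $X_1X_2\cdots X_T$ and $Y_TY_{T-1}\cdots Y_1$ as integers $\xi$ and $\eta$ in base $\mu+1$, with $\bot$ as the extra digit. The copy is represented by the point $(\xi,\eta)$.

A copy of $u\in\mathcal Q$ with index $l$ has only the digits $X_1,\dots,X_l$ and $Y_l,\dots,Y_T$. For $t<l$, the digit $X_t$ is defined as above. Further,
$$X_l=r_l,\qquad Y_l=u-r_l,\qquad Y_t=r_t\quad(t>l).$$
The integer points with these leading digits form a rectangular array. The copy is represented by the bounding rectangle of this array, widened by $1/2$ on each side. All these rectangles have area $(\mu+1)^{T-1}$.

A point lies in a rectangle exactly when it has the digits of that rectangle. In that case $u=X_l+Y_l=g(v,j_l)$.

Translate each point and rectangle by a vector $(\theta,\theta)$, using different, equally spaced rational values $\theta\in(0,1/4)$. This does not change which points lie in which rectangles. Encode a point as $(\xi,-\xi,\eta,-\eta)$, and a rectangle $[\xi^-,\xi^+]\times[\eta^-,\eta^+]$ as $(\xi^+,-\xi^-,\eta^+,-\eta^-)$. Scale all coordinates to integers. There are no ties, and lying below now means being contained. Distinct points do not contain each other, nor do distinct rectangles of equal area, and no point contains a rectangle. This proves a).

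**Proof of b)** A *context* is a triple $(l,X_{<l},Y_{>l})$. For a given $l$, these digits have the same distribution for a random copy of any $v\in\mathcal P$, and for a random copy with index $l$ of any $u\in\mathcal Q$. Indeed, they are independent, each $Y_t$ is uniform, and each $X_t$ is $\bot$ with probability $1/2$ and otherwise uniform.

Draw $l$ uniformly, and draw one context from this common distribution. Independently for each element, choose a uniformly random copy with the digits of the context. For elements of $\mathcal Q$ we require the index to be $l$; for elements of $\mathcal P$ the index is unrestricted. Let $\tilde o$ be the value of $o$ on the chosen copies. Each $\tilde o(v)$ has the stated distribution.

Fix $v\in\mathcal P$, and work in the probability space of a uniformly random copy of $v$. Here the pairs $(X_t,Y_t)$ are independent of each other. For $a\in O$, let $\chi$ be the indicator of $o=a$, and put
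$$A_l=\mathbb E[\chi\mid X_{\leq l},Y_{\geq l}],\qquad B_l=\mathbb E[\chi\mid X_{<l},Y_{\geq l}],$$
$$B'_l=\mathbb E[\chi\mid X_{\leq l},Y_{>l}],\qquad M_l=\mathbb E[\chi\mid X_{<l},Y_{>l}].$$
We show that $A_l$ is close to $M_l$ in the $L^2$-norm, on average over $l$.

Consider the martingale $Z_l=\mathbb E[\chi\mid X_{\leq l},Y_1,\dots,Y_T]$. Given $X_{\leq l}$ and $Y_{\geq l}$, the distribution of $Y_{<l}$ depends only on $X_{<l}$. Therefore
$$A_l-B_l=\mathbb E[Z_l-Z_{l-1}\mid X_{\leq l},Y_{\geq l}].$$
Martingale differences are orthogonal, so $\sum_l\|A_l-B_l\|^2\leq\|\chi\|^2$. Exchanging $X$ and $Y$ and reversing the order of the scales gives $\sum_l\|A_l-B'_l\|^2\leq\|\chi\|^2$.

Within a fixed context, $B_l$ is a function of $Y_l$ with mean $M_l$, and $B'_l$ is a function of $X_l$. The event $X_l=\bot$ has probability $1/2$, is independent of $Y_l$, and makes $B'_l$ constant. The mean is the best constant approximation to $B_l$, so $\|B_l-B'_l\|^2\geq\frac12\|B_l-M_l\|^2$. It follows that
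$$\|A_l-M_l\|^2=\|A_l-B_l\|^2+\|B_l-M_l\|^2\leq5\|A_l-B_l\|^2+4\|A_l-B'_l\|^2 .$$
Now write $A_l^a$ and $M_l^a$ to show the dependence on $a$. The numbers $\|\chi\|^2$ sum to 1 over $a$. So, for uniformly random $l$, we have $\mathbb E\sum_a(A_l^a-M_l^a)^2\leq9/T$. By Cauchy–Schwarz,
$$\mathbb E\sum_{a\in O}|A_l^a-M_l^a|\leq3\sqrt{|O|/T}. \tag{3}$$

Finally, let $j$ be uniform and $u=g(v,j)$. The chosen copy of $u$ has $(X_l,Y_l)=(r,u-r)$ with $r$ uniform. If $u=0$, define these two digits in the same way with a fresh $r$. Given the context, the two digits are distributed as those of a random copy of $v$ conditioned on $X_l\neq\bot$. Independently of them, $\tilde o(v)$ equals $a$ with probability $M_l^a$. If $\tilde o(v)=a$ and $A_l^a>0$ at these digits, then $(v,j)$ is witnessed. So the probability of failure is at most
$$\mathbb E\Big[\sum_{a:\,A^a_l=0}M_l^a\ \Big|\ X_l\neq\bot\Big]\ \leq\ 2\,\mathbb E\sum_a|A_l^a-M_l^a|,$$
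and (3) completes the proof. □

**Theorem 3** *Suppose that at least four columns are frozen, and that a gadget has upper value $J$ and lower value $I$. Then every ratio $r<I/J$ is UG-hard for data sets whose instances have, in the columns $K$, the positions and cost functions of rows of the gadget. If the label and at least four attributes are frozen, two classes suffice.*

**Proof** Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2I>r(1+\varepsilon)J$. Apply Lemma 2 with $\delta=\varepsilon/|O|^{|P|+|Q|}$, taking $\zeta$ so small that also $\zeta\sum_vc_v(v^*)\leq\varepsilon J$. Choose $T$ with
$$6\sqrt{|O|/T}\leq\frac{\varepsilon\gamma}{|P||\Gamma|}.$$
Apply Lemma 3 to $\mathcal P=P\times\Omega$, $\mathcal Q=Q\times\Omega$ and $\mathcal W=\Gamma\times W$. Here $g((p,\omega),(e,j))$ is $(q,s_e(\omega,j))$ if $e=(p,q)$, and 0 if $e$ does not contain $p$.

Each copy of $(v,\omega)$ becomes an instance. In the columns $K$ it has the position and cost function of $v$. Four frozen columns hold its coordinates from Lemma 3. Any further frozen column holds 0 if $v\in P$ and 1 if $v\in Q$. If column 0 is such a further column, there are two classes.

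*The YES case.* Move each copy of $(v,\omega)$ to $v^{\sigma(\omega)}$. By Lemma 3a, a violation pair would have to consist of copies of $(p,\omega)$ and $(q,s_e(\omega,j))$ with $e=(p,q)$. By Lemma 2a and (U), the first exceeds the second in some column. So we have a repair. Its cost is at most $(1+\varepsilon)JC|\Omega|$.

*The NO case.* Take any repair of finite cost. Let $o$ give the records of the new positions, and let $\tilde o$ be the random map of Lemma 3b. By Markov's inequality, with probability at least $1-\varepsilon$ the fraction of unwitnessed pairs in $\mathcal P\times\mathcal W$ is less than $\gamma/(|P||\Gamma|)$. Assume that this happens.

Color each $\omega\in\Omega$ by the map $v\mapsto\tilde o(v,\omega)$ from $P\cup Q$ to $O$. Suppose that a color class $X$ has density at least $\delta$ and that its color blocks an edge $e=(p,q)$. By Lemma 2b, the pairs $((p,\omega),(e,j))$ with $\omega\in X$ and $s_e(\omega,j)\in X$ form at least a fraction $\gamma/(|P||\Gamma|)$ of all pairs. So one of them is witnessed. Of its two witnesses, the first is strictly smaller in every frozen column. Since $e$ is blocked, it is also strictly smaller in every editable column after the repair. This is a violation pair, which is impossible.

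By (L), every color of density at least $\delta$ therefore has total price at least $I$. The other colors together occupy at most a fraction $\varepsilon$ of $\Omega$. Hence the cost of the repair is at least
$$C\cdot\mathbb E\sum_{v,\omega}\varphi(\tilde o(v,\omega))\ \geq\ (1-\varepsilon)^2IC|\Omega| .$$
By the choice of $\varepsilon$, this is more than $r$ times the bound in the YES case. □

## 6 The optimality of the Cover algorithm

It remains to construct gadgets with $I/J$ close to $\rho(N)$. We begin with two preparations.

First, take a linear functional that is at most $N$ everywhere and equals $N$ at $(1,\dots,1)$. Let $\lambda_i$ be the absolute values of its coefficients. Since $N$ is invariant under sign changes, $\sum_i\lambda_i=\rho(N)$ and $\sum_i\lambda_ia_i\leq N(a)$ for $a\geq0$. For a large integer $\theta$ put $n_i=\lfloor\theta\lambda_i\rfloor$, $\nu=\sum_in_i$ and $\rho'=\nu/\theta$. Then $\rho'\leq\rho(N)\leq k$, the number $\rho'$ is as close to $\rho(N)$ as we wish, and
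$$N(a)\geq\rho'\langle a\rangle\quad(a\geq0),\qquad\text{where }\ \langle a\rangle=\frac1\nu\sum_{i\in K}n_ia_i. \tag{4}$$
Let $\Sigma_0$ be a set of $\nu$ symbols, $n_i$ of which *belong to* column $i$.

Second, let $Z=\{0,\dots,B^H-1\}^K$ for integers $B\geq2$ and $H\geq1$. Two integers lie in the same *block of height $h$* if they have the same quotient on division by $B^h$. Their *separation* is the least such $h\geq0$.

**Lemma 4** *Let $X\subseteq Z$ with $|X|>(k/B)|Z|$, and let $h\in\{0,\dots,H\}^K$. Then there are $z\leq z'$ in $X$ such that $z_i$ and $z'_i$ have separation $h_i$ for every $i$.*

**Proof** If $h=0$, take $z=z'$. Otherwise write the coordinates in base $B$. In each column with $h_i\geq1$, mark the digit of weight $B^{h_i-1}$. If no marked digit of a point equals $B-1$, its successor is obtained by adding 1 to all marked digits. This partitions $Z$ into paths. The last point of a path has a marked digit $B-1$, so there are at most $(k/B)|Z|$ paths. Two points of $X$ lie on the same path, and they differ precisely in the marked digits. □

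Our gadgets have an integer parameter $m\geq3$. They have the same set of rows at every $z\in Z$, and neither this set nor $O$ depends on $B$. A map $o:P\cup Q\to O$ colors each $z$ by the list of records of its rows. We always take $B$ larger than $km$ times the number of possible colors. A color is *popular* if its density in $Z$ exceeds $k/B$. Lemma 4 applies to each popular color, and the other colors together occupy at most a fraction $1/m$ of $Z$.

In the next gadget, the price of resolving an edge in a column depends on the separation of its two rows in that column. The fractional repair spends a random budget in one random column. A real repair does not know which columns will be cheap for a given edge, and has to spend in all of them.

**Lemma 5** *For every $m\geq3$ there is a gadget, with costs as in Definitions 2 and 3, that has upper value $(m+1)|P|$ and lower value $\rho'(m-2)|P|$.*

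**Proof** *Construction.* Let $\mathcal L=\{0,\dots,m\}^K$, $\Delta=m|\mathcal L|$ and $H=(m+1)^{\Delta+1}$. Identify the heights $1,\dots,H$ with the words of length $\Delta+1$ over $\{0,\dots,m\}$, in lexicographic order. For a word $u$ over $\{0,\dots,m\}$ of length $t\leq\Delta$, define
$$A_u(h)=\begin{cases}0&\text{if the first $t$ letters of $h$ precede $u$,}\\ \text{letter $t+1$ of $h$}&\text{if $h$ begins with $u$,}\\ m&\text{if the first $t$ letters of $h$ follow $u$.}\end{cases}$$
This is a non-decreasing function of $h$.

Each of $P$ and $Q$ has a row $(z,t,w)$ for every $z\in Z$, $t\in\{0,\dots,\Delta-1\}$ and $w\in\mathcal L^\Delta$. The *word* of the row is the prefix $w_{\leq t}$ for a row of $P$, and all of $w$ for a row of $Q$. If $u$ is a word over $\mathcal L$, then $u^i$ denotes the word formed by the $i$-th components of its letters.

A row at $z$ with word $u$ has value $3z_i+1$ in column $i$. Besides this single value, which we call its interval of height 0, the cell has one interval for each height $h=1,\dots,H$. If the block of height $h$ containing $z_i$ is $\{y,\dots,y'\}$, this interval is $[3y,3y'+2]$. Its price is
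$$A_{u^i}(h)+1\ \text{ if }A_{u^i}(h)<m,\qquad km+1\ \text{ if }A_{u^i}(h)=m.$$
In both cases the price exceeds $A_{u^i}(h)$. Different blocks of the same height give disjoint intervals.

Let $p\in P$ be at $z$ with word $u$, and let $q\in Q$ be at $z'$ with word $w'$. Suppose that $z_i<z'_i$ for all $i$, with separations $h_i$. Put $\alpha_i=A_{u^i}(h_i)$ and $\beta_i=A_{(w')^i}(h_i)$. Such a pair is an edge if
$$\langle\alpha\rangle+\langle\beta\rangle<m. \tag{5}$$
There are no other edges.

*Condition (U).* Let $\Sigma=\Sigma_0\times\{1,\dots,m\}$. Under the symbol $(s,j)$, with $s$ belonging to column $i$, a row changes only column $i$. It takes its largest interval of price at most $j$. A row of $P$ moves to the top of that interval and a row of $Q$ to the bottom. The mean cost per row is at most $(m+1)/2$. Under $*$, the rows move in the same directions to the ends of their intervals of height $H$, in all columns.

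Consider an edge $(p,q)$. If $j>\alpha_i$, then $p$ can afford its interval of height $h_i$. It then exceeds $q$ in column $i$, whatever the symbol of $q$ is. The symbol $*$ has the same effect. So we let $F_e$ consist of the symbols with $j\leq\alpha_i$; there are $\nu\langle\alpha\rangle$ of them. Likewise $F'_e$ consists of the $\nu\langle\beta\rangle$ symbols with $j\leq\beta_i$. By (5), $|F_e|+|F'_e|<\nu m=|\Sigma|$.

*Condition (L).* The record of a point is its vector of losses, so $O=\{0,\dots,m,km+1\}^K$. The price is $\varphi=N$. For a record $a$ write $|a|=\min(m,N(a)/\rho')$. If $|a|<m$, then $N(a)<km$, so $a\in\mathcal L$, and $\langle a\rangle\leq|a|$ by (4).

Let $o$ block no edge, and fix a popular color. It specifies records $a(t,w)$ for the rows of $P$ and $b(t,w)$ for the rows of $Q$. For a word $u$ over $\mathcal L$ of length at most $\Delta$, put
$$\psi(u)=\min\{\,|b(t',w')|\ :\ 0\leq t'<\Delta,\ w'\text{ begins with }u\,\}.$$
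This number lies in $[0,m]$ and does not decrease when $u$ is extended. We claim that, for all $t$ and $w$,
$$|a(t,w)|+\max_{c\in\mathcal L}\psi(w_{\leq t}\,c)\ \geq\ m. \tag{6}$$

Suppose that (6) fails, and write $a=a(t,w)$ and $u=w_{\leq t}$. Then $a\in\mathcal L$, so $a$ can itself serve as the letter $c$. This gives a record $b=b(t',w')$ such that $w'$ begins with $ua$ and $|a|+|b|<m$. Hence $b\in\mathcal L$ and $\langle a\rangle+\langle b\rangle<m$. Let $h_i$ be the height whose word is $(w')^i$ followed by $b_i$. Then
$$A_{u^i}(h_i)=a_i,\qquad A_{(w')^i}(h_i)=b_i .$$
By Lemma 4 there are $z\leq z'$ of our color with separations $h_i\geq1$. By (5), the rows $p=(z,t,w)$ and $q=(z',t',w')$ form an edge.

The interval of height $h_i$ costs $p$ more than $a_i$, and costs $q$ more than $b_i$. So points with records $a$ and $b$ lie in the respective intervals of height $h_i-1$. These intervals are disjoint, and that of $p$ is on the left. Thus the edge is blocked. This contradiction proves (6).

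Now let $t$ and $w$ be uniformly random. The differences $\psi(w_{\leq t}\,c)-\psi(w_{\leq t})$ are non-negative, so their maximum over $c$ is at most $|\mathcal L|$ times their mean. The means telescope over $t$. Therefore
$$\mathbb E\Big[\max_c\psi(w_{\leq t}\,c)-\psi(w_{\leq t})\Big]\leq|\mathcal L|\cdot\mathbb E\big[\psi(w_{\leq t+1})-\psi(w_{\leq t})\big]\leq\frac{|\mathcal L|\,m}{\Delta}=1 .$$
Since $\psi(w_{\leq t})\leq|b(t,w)|$, inequality (6) yields $\mathbb E\big[|a(t,w)|+|b(t,w)|\big]\geq m-1$.

This holds at every $z$ of a popular color. So the total price is at least $\rho'(m-1)(1-1/m)|P|\geq\rho'(m-2)|P|$. □

**Theorem 4** *Fix $d$, a set $K$ of editable columns that leaves at least four of the $d+1$ columns frozen, and a normalized monotone norm $N$ on $\mathbb R^K$. For the problem of Definition 3, ratio $\rho(N)$ is achieved in polynomial time, and every ratio $r<\rho(N)$ is UG-hard. If the label and at least four attributes are frozen, the hardness holds for two classes.*

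**Proof** The first statement is Theorem 2; the running time is given in Section 8. The gadget of Lemma 5 has $I/J=\rho'(m-2)/(m+1)$, which exceeds $r$ for suitable $\rho'$ and $m$. Apply Theorem 3. □

The hard data sets, and their repairs in the YES case, are integral. Together with the remark after Theorem 1, this shows that for two frozen classes and at least four frozen attributes the threshold is also $\rho(N)$ on integer scales.

When $k$ is large, the frozen columns hardly matter.

**Corollary 2** *For every $K$ with $k\geq5$, every ratio below $(1-4/k)\rho(N)$ is UG-hard.*

**Proof** The indicator vectors of the subsets of $K$ of size $k-4$ have mean $(1-4/k)(1,\dots,1)$. By convexity, the restriction $N'$ of $N$ to one of these subsets satisfies
$$\rho(N')\geq(1-4/k)\rho(N). \tag{7}$$
Freeze the other four columns by giving their cells only the interval $I_0$, and apply Theorem 4 to $N'$. □

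## 7 Displacement and 0/1-loss

Lemma 5 uses the freedom to give different cells different prices. We now show that hardness of the same order remains for the two simplest losses.

Under *displacement*, moving $x$ to $x'$ costs $N(x'-x)$. Under *0/1-loss with tolerances*, each cell has one interval besides $I_0$, of price 1.

**Lemma 6** *For either of these costs and every $m\geq3$, there is a gadget with $I/J\geq\dfrac{\rho'(m-2)}{4(m+1)}$.*

**Proof** Take $H=1$ and $\Lambda=km+3$. At each $z\in Z$ there is one row $p_z\in P$ with position $\Lambda z$, and one row $q_z\in Q$ with position $\Lambda z+(m,\dots,m)$. The pair $(p_z,q_{z'})$ is an edge if $z\leq z'$ and the set $C=\{i:z_i<z'_i\}$ satisfies $\langle\mathbf 1_C\rangle<1/2$. For 0/1-loss, each cell may move by at most $m+1$.

*Condition (U).* Let $\Sigma=\Sigma_0$. Under a symbol belonging to column $i$, the rows of $P$ move up by $m+1$ in that column, and the rows of $Q$ move down by $m+1$. Under $*$ they do so in all columns. Outside $C$ the two ends of an edge differ by $m$. So we can let $F_e=F'_e$ consist of the symbols belonging to columns in $C$; there are fewer than $\nu/2$ of them. This gives $J=2(m+1)|P|$ for displacement and $J=2|P|$ for 0/1-loss.

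*Condition (L) for displacement.* The record of a point $t$ for the row $v$ has components $\min(km,\lfloor|t_i-v_i|\rfloor)$, and $\varphi=N$. Suppose that a popular color $(a,b)$ has $N(a)+N(b)<\rho'(m-1)/2$. Let $C=\{i:a_i+b_i\geq m-1\}$. By (4), $\langle\mathbf 1_C\rangle<1/2$. Lemma 4 with $h=\mathbf 1_C$ gives an edge $(p_z,q_{z'})$ with this set $C$ and with records $a$ and $b$.

Since $a_i+b_i<km$, no component of either record has been truncated. So the two rows together move less than $a_i+b_i+2$ in column $i$. Outside $C$ this bound is at most $m$, and inside $C$ it is less than $\Lambda$. Hence the edge is blocked.

If no edge is blocked, every popular color thus has price at least $\rho'(m-1)/2$. We may take $I=\rho'(m-2)|P|/2$.

*Condition (L) for 0/1-loss.* The record is the vector of losses, and $\varphi=N$. Suppose that a popular color has $N(a)+N(b)<\rho'/2$. Then $C=\{i:a_i+b_i>0\}$ satisfies $\langle\mathbf 1_C\rangle<1/2$, and Lemma 4 again gives an edge. Outside $C$ neither row moves. Inside $C$ they together move at most $2m+2<\Lambda+m$. Hence the edge is blocked, and we may take $I=\rho'(1-1/m)|P|/2$. □

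**Theorem 5** *Fix $d\geq5$ and a normalized monotone norm $N$ on $\mathbb R^d$. Let the labels be frozen, let all $d$ real attributes be editable, and let the cost be the total displacement.*

*a) For every $\varepsilon>0$, a repair of cost at most $\rho(N)\,\mathrm{OPT}+\varepsilon$ can be found in polynomial time.*

*b) Every ratio $r<\frac14(1-\frac4d)\rho(N)$ is UG-hard, even for two classes.*

**Proof** a) Solve the linear program
$$\text{minimize }\sum_xr_x\quad\text{subject to}\quad r_x\geq0,\qquad r_x+r_y\geq\min_{1\leq i\leq d}(y_i-x_i)\quad\text{for }(x,y)\in E .$$
Every repair gives the feasible solution $r_x=\max_i|x'_i-x_i|$. By (2), the minimum is at most OPT. Give $x$ the box of radius $r_x+\varepsilon/(nd)$ in each attribute. These boxes are compatible. Theorem 1 and (2) give the required repair.

b) By (7) there is a set $K$ of $d-4$ attributes on which the restricted norm $N'$ has $\rho(N')>4r$. Freeze the other four attributes for the moment. Lemma 6 and Theorem 3 give two-class data sets for which it is UG-hard to distinguish $\mathrm{OPT}\leq t$ from $\mathrm{OPT}>rt$.

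In each of the four frozen attributes the values are distinct integers. Multiply them by an integer larger than $rt$, and make these attributes editable. A repair of cost at most $rt$ cannot change the order within any of these four columns. Restoring their original values therefore leaves a repair, and does not increase its cost. So the gap is preserved. □

For the $\ell_p$-norm the threshold thus lies between $\frac14(1-\frac4d)d^{1/p}$ and $d^{1/p}$. Lemma 6 and Theorem 3, applied to the $\ell_1$-norm, also give the following counterpart of Corollary 1.

**Corollary 3** *Suppose that $k$ columns are editable, at least four are frozen, and each cell must stay within a given tolerance interval. Then the least number of changed cells can be approximated within ratio $k$, and every ratio below $k/4$ is UG-hard.*

## 8 The runtime complexity of the algorithms

The violation graph is found in $O(dn^2)$ steps. If each instance has at most $m$ levels, then $G'$ has $O(m|V|)$ nodes and $O(m^2|E|)$ edges. A minimum weight vertex cover of a bipartite graph is obtained from one minimum cut, here in $O(m^3|V|^3)$ steps. As with the Antichain algorithm of [16], the expensive part depends only on the violation graph.

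In the Box algorithm, the parts of the segment covered by $D$ and $U$ are found in $O(dn)$ arithmetic operations, and so is the point in line 8. In line 6 we take an end of the segment if one of these two parts is empty, and otherwise the point halfway between them. Each iteration multiplies a common denominator of all coordinates by a number that depends only on the original box of $x$. So the numbers keep polynomial length. Within the Cover algorithm only instances of $V$ need to be processed, for a total of $O(dn|V|)$ operations.

The reductions are deterministic. The gadget, the alphabet size $R$ and the number of scales $T$ depend only on $d$, $K$, $N$ and $r$. Hence the data sets have polynomial size, although the degree of the polynomial is very large.

## 9 Conclusion and future work

When attribute values may change, the difficulty of repairing a data set depends on how the changes are charged. Counting changes of unlimited size gives the same optimum as relabeling. Charging each instance for its largest loss gives a problem that one minimum cut solves exactly. For any normalized monotone norm, that same repair is within a factor $\rho(N)$ of the optimum. With four frozen columns, and under the Unique Games Conjecture and P $\neq$ NP, no polynomial algorithm guarantees a smaller factor.

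Three questions remain open. With fewer than four frozen columns, we have located the threshold only between $(1-4/k)\rho(N)$ and $\rho(N)$. For displacement and for 0/1-loss with tolerances, the two bounds are a factor of about four apart when there are many editable columns. Finally, with three or more classes our algorithms need room between the values of an editable attribute, so finite attribute scales call for a separate study.
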